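# A short proof of oracle efficiency for a corrected adaptive estimator in varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Yao (2015) state that a local likelihood built from an estimated error density has the same limit law as the one built from the true density. We show that this statement needs correction. With a kernel of bounded support, their estimated likelihood can vanish throughout a neighborhood of the true parameter. With the Gaussian kernel, the bias can be twice the stated one. We modify the initial fit, the log-density estimate and its bandwidth, and give a short, self-contained proof of the stated rate, bias and covariance for the modified estimator. We assume bounded covariates, a locally regular design, twice continuously differentiable coefficients and a localizing kernel of bounded support. The errors are centered, independent of the design, and have finite variance and Fisher information. Every regression bandwidth with $h\to0$ and $nh\to\infty$ is allowed, provided the density bandwidth tends to zero slowly enough. The same proof covers the known-density estimator when the log-density has a bounded third derivative.

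*AMS subject classifications:* 62G08, 62G05

*Keywords:* Adaptive estimation; Fisher information; Kernel smoothing; Local maximum likelihood; Varying coefficient models

## 1. Introduction

Varying coefficient models [6] keep the interpretation of a linear regression while letting its coefficients depend on an index variable. Their theory and applications are surveyed in [4]. For a response $y$, covariates $\mathbf x\in\mathbb R^d$ and a scalar index $u$, the model is

$$y=\mathbf x^T\mathbf g(u)+\epsilon,\tag{1.1}$$

where $\mathbf g=(g_1,\dots,g_d)^T$ is smooth and unknown. The error $\epsilon$ is independent of $(\mathbf x,u)$ and has mean zero, variance $\sigma^2$ and density $f$.

If $f$ is known, local likelihood replaces the factor $\sigma^2$ in the least squares variance by the inverse Fisher information. An estimator is called adaptive if it does the same without knowing $f$. Stone [12], Bickel [2] and Schick [10] developed adaptive and efficient estimation for location and regression parameters. Linton and Xiao [8] treated nonparametric regression, and Jin et al. [7] allowed heteroskedastic errors. Recently, Young et al. [13] allowed the whole error distribution to depend on the covariates. Their procedure takes a consistent score estimate as input, and corrects its bias using cross-fitting and a second, wider window.

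For model (1.1), adaptivity is the main result of Chen et al. [3, Theorems 2.1 and 2.2]. Their Appendix works with known $f$ and refers to [8] for the passage to an estimated density. That passage fails for the estimator and conditions of [3], as we show by two examples. The result therefore cannot be proved as printed. Our examples make no claim about the theorems of [8].

In this article, we prove the conclusions of [3] for known $f$ and, with a corrected criterion, for unknown $f$. We make no assumption on the model or the regression bandwidth beyond those used in [3]. For unknown $f$, finite Fisher information replaces their smoothness conditions on the density.

The proof is short for three reasons.

1. We smooth the logarithm of the density estimate with the kernel that produced it. The population score then has mean exactly zero, and one inequality gives its efficiency.
2. Our initial fit is an orthogonal projection, so second moments suffice to control the residuals. The estimated score is then uniformly so close to a nonrandom function that its dependence on the data can be ignored.
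3. One expansion of the gradient gives existence, the rate and the limit law.

No adaptivity theorem is imported, and no sample splitting, U-statistic or empirical process bound is needed.

Section 2 defines the estimator and states the results. Section 3 presents the two counterexamples, and Section 4 discusses the scope of the correction. The conditions and proofs are in the Appendix.

## 2. Corrected adaptive estimation

### 2.1. Introduction to the method

Let $(\mathbf x_i,u_i,y_i)$, $i=1,\dots,n$, be a sample from (1.1), and fix a point $u_0$. Write $\boldsymbol\theta=(\mathbf b^T,\mathbf c^T)^T$ for the local parameter, whose true value is $\boldsymbol\theta_0=(\mathbf g(u_0)^T,\mathbf g'(u_0)^T)^T$. Put

$$e_i(\boldsymbol\theta)=y_i-\mathbf x_i^T\{\mathbf b+\mathbf c(u_i-u_0)\},\qquad K_h(\cdot)=h^{-1}K(\cdot/h).$$

For a function $\ell$, define

$$Q_\ell(\boldsymbol\theta)=\sum_{i=1}^nK_h(u_i-u_0)\,\ell\{e_i(\boldsymbol\theta)\}.\tag{2.1}$$

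The oracle criterion takes $\ell=\rho=\log f$. The criterion of [3] is

$$\widetilde Q(\boldsymbol\theta)=\sum_{i=1}^nK_h(u_i-u_0)\log\tilde f_i\{e_i(\boldsymbol\theta)\},\qquad \tilde f_i(e)=\frac1n\sum_{j\ne i}K_{h_0}(e-\tilde\epsilon_j),\tag{2.2}$$

where $h_0=h/\log n$ and the $\tilde\epsilon_j$ are residuals from the local linear least squares fit with bandwidth $h$.

We estimate $\rho$ differently. Fix a compact interval $J$ with $u_0$ in its interior, and cut it into $k=\lceil n^{1/4}\rceil$ equal cells. In each cell, regress $y$ on $(\mathbf x,u\mathbf x)$ by least squares. This gives residuals $\hat\epsilon_j$ for the $m$ observations with $u_j\in J$. The residuals are unique even if the design in a cell is singular. Let $\phi_{h_0}$ be the $N(0,h_0^2)$ density, let $*$ denote convolution, and set

$$\hat f(e)=\frac1m\sum_{j:\,u_j\in J}\phi_{h_0}(e-\hat\epsilon_j),\qquad \hat\rho=\phi_{h_0}*\log(h_0+\hat f).\tag{2.3}$$

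The corrected estimator is a local maximizer of $Q_{\hat\rho}$. With

$$a_n=(nh)^{-1/2}+h^2,$$

we require $h_0\to0$ and $a_n=o(h_0^{20})$. The choice $h_0=1/\log(1/a_n)$ always qualifies. So does $h_0=1/\log n$ when $h=n^{-\alpha}$ with $0<\alpha<1$.

Each ingredient of (2.3) has a precedent. Adding a small constant to a density estimate is a standard device in efficient estimation [10]. Müller et al. [9] undersmooth at the scale $n^{-1/4}$ to estimate an error distribution. Basu and Lindsay [1] and Seo and Lindsay [11] smooth the data and the model with the same kernel. Gaussian-smoothed scores are used for symmetric location problems in [12,5].

### 2.2. Asymptotic result

Let $q$ be the density of $u$. Put $\boldsymbol\Gamma(u)=\mathrm E(\mathbf x\mathbf x^T\mid u)$, $\mathcal I=\mathrm E\{\rho'(\epsilon)^2\}$, $\mu_l=\int v^lK(v)\,dv$ and $\nu_l=\int v^lK^2(v)\,dv$. Define $\mathbf H=\mathrm{diag}(1,h)\otimes\mathbf I_d$ and

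$$\mathbf S=\begin{pmatrix}1&0\\0&\mu_2\end{pmatrix}\otimes\boldsymbol\Gamma(u_0),\qquad \boldsymbol\Lambda=\begin{pmatrix}\nu_0&\nu_1\\\nu_1&\nu_2\end{pmatrix}\otimes\boldsymbol\Gamma(u_0),\qquad \boldsymbol\beta=\frac{\mu_2}2\begin{pmatrix}\mathbf g''(u_0)\\\mathbf 0\end{pmatrix}.$$

We treat two cases together.

- **Unknown density:** $\ell=\hat\rho$, and Conditions 1–6 of the Appendix hold.
- **Known density:** $\ell=\rho$, Conditions 1–6 hold, $f>0$, and $\rho'''$ is bounded. Here $h_0$ plays no role.

The following proposition contains everything we need to know about $\ell$.

**Proposition 2.1.** *In either case, there are nonrandom, twice differentiable functions $\psi_n$ such that*

(a) $\mathrm E\psi_n(\epsilon)=0$, $\ \mathrm E\psi_n'(\epsilon)\to-\mathcal I$ *and* $\mathrm E\{\psi_n(\epsilon)-\rho'(\epsilon)\}^2\to0$;

(b) $\|\psi_n''\|_\infty=o(a_n^{-1/2})$;

(c) $\|\ell'-\psi_n\|_\infty=o_p(a_n)$.

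Part (c) is possible because $a_n$ is polynomially larger than $n^{-1/2}$. The importance of a slower than parametric rate for adaptation is also pointed out in [13].

**Theorem 2.1.** *In either case, with probability tending to one, $Q_\ell$ has a local maximizer in*

$$B_n=\{\boldsymbol\theta:\|\mathbf H(\boldsymbol\theta-\boldsymbol\theta_0)\|<a_n^{1/2}\}.$$

*Every sequence $\hat{\boldsymbol\theta}$ of stationary points of $Q_\ell$ in $B_n$ satisfies*

$$\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)=O_p\{(nh)^{-1/2}+h^2\}.$$

**Theorem 2.2.** *In either case, every sequence $\hat{\boldsymbol\theta}$ as in Theorem 2.1 satisfies*

$$\sqrt{nh}\left\{\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)-h^2\boldsymbol\beta+o_p(h^2)\right\}\xrightarrow{D}N\left(\mathbf 0,\ \mathcal I^{-1}q(u_0)^{-1}\mathbf S^{-1}\boldsymbol\Lambda\mathbf S^{-1}\right).$$

The rate and covariance are those of [3], and their bias vector reduces to $h^2\boldsymbol\beta$ because $\mu_3=0$. We write the bias remainder additively because some entries of $\boldsymbol\beta$ vanish. It can be dropped when $nh^5=O(1)$.

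## 3. Examples

This section concerns the original criterion (2.2), with $h_0=h/\log n$. In both examples $d=1$, $x\equiv1$, $u$ is uniform on $[-1,1]$, $u_0=0$ and $\boldsymbol\theta_0=\mathbf 0$. The conditions of [3] ask for a kernel of bounded support, whereas their algorithm uses the Gaussian kernel, so we consider both.

**Example 1** (*Kernel of bounded support*). Let $g\equiv0$, $\epsilon\sim t_3$ and $h=n^{-1/5}$. Let $K$ be the biweight kernel $\frac{15}{16}\{(1-v^2)_+\}^2$. All conditions of [3] hold, but

$$P\left\{\widetilde Q(\boldsymbol\theta)=-\infty\text{ whenever }\|\mathbf H\boldsymbol\theta\|\le1\right\}\to1.\tag{3.1}$$

Thus there is no consistent local maximizer with positive estimated likelihood. If the value $-\infty$ were admitted, every nearby point would count as a local maximizer, and the existence statement would have no content.

**Example 2** (*Gaussian kernel*). Let $g(u)=u^2$, $\epsilon\sim N(0,1)$ and $h=1/\log n$. Use the Gaussian kernel in $\tilde f_i$. The localizing kernel $K$ may be Gaussian or biweight. Every sequence of stationary points of $\widetilde Q$ with $\mathbf H\hat{\boldsymbol\theta}=O_p(a_n)$ satisfies

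$$\hat b=2\mu_2h^2+o_p(h^2).\tag{3.2}$$

Since $(nh)^{-1/2}=o(h^2)$, Theorems 2.1 and 2.2 of [3] would give such a sequence with $\hat b=\mu_2h^2+o_p(h^2)$, contradicting (3.2). The extra term arises because the bias of the initial fit shifts the estimated density.

## 4. Discussion

Under the conditions in the Appendix, the limit law announced in [3] is attained by a feasible local likelihood estimator, for the full range $h\to0$, $nh\to\infty$ and without symmetry of the errors. This result concerns the corrected criterion, and not (2.2).

The constant inside the logarithm in (2.3) prevents the failure in Example 1. The undersmoothed initial fit prevents the failure in Example 2. The outer convolution and the slowly decreasing $h_0$ keep the proof short, and we do not claim that they are necessary. The exponent 20 has not been optimized, and the choice of $h_0$ in finite samples is not studied here.

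## Appendix

**Conditions.**

1. $K$ is a bounded symmetric density with bounded support.
2. The triples $(\mathbf x_i,u_i,\epsilon_i)$ are i.i.d., and $\mathbf x$ is bounded. The error is independent of $(\mathbf x,u)$, with mean zero and variance $\sigma^2<\infty$.
3. $f$ is locally absolutely continuous, and $\mathcal I=\int_{\{f>0\}}f'^2/f<\infty$. We write $\rho'=f'/f$ on $\{f>0\}$.
4. $q$ and $\boldsymbol\Gamma$ are continuous at $u_0$, $q(u_0)>0$, and $\boldsymbol\Gamma(u_0)$ is positive definite.
5. $h\to0$, $nh\to\infty$, $h_0\to0$ and $a_n=o(h_0^{20})$.
6. $\mathbf g$ is twice continuously differentiable on $J$.

The requirements on $\boldsymbol\Gamma$ are not listed in [3], but are used there to obtain and invert $\mathbf S$. Apart from the rule for $h_0$, everything else follows from the assumptions of [3].

Below, $C$ denotes a constant that may change from line to line. Since $f'=0$ almost everywhere on $\{f=0\}$, the Cauchy–Schwarz inequality gives $\int|f'|\le\mathcal I^{1/2}$. Hence $f$ is bounded and vanishes at $\pm\infty$, $\mathrm E\rho'(\epsilon)=\int f'=0$, and $\mathcal I>0$.

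**Proof of Proposition 2.1.** For known density, take $\psi_n=\rho'$. Only the identity $\mathrm E\rho''(\epsilon)=-\mathcal I$ needs checking. As $\rho''$ is Lipschitz, $f''=(\rho''+\rho'^2)f$ is integrable. Since $f'$ is also integrable, $\int f''=0$, which is that identity.

For unknown density, put

$$f_n=\phi_{h_0}*f,\qquad s_n=\frac{f_n'}{h_0+f_n},\qquad \psi_n=\phi_{h_0}*s_n=\phi_{h_0}'*\log(h_0+f_n).$$

(a) The function $f_n'=\phi_{h_0}*f'$ is bounded and integrable. So $s_n$ is bounded, and $\mathcal I_n=\int f_n'^2/(h_0+f_n)$ is finite. Because $\phi_{h_0}$ is symmetric, the convolution can be moved from one factor of an integral to the other. As $f_n$ vanishes at $\pm\infty$, we get

$$\mathrm E\psi_n(\epsilon)=\int s_nf_n=\int\{f_n-h_0\log(1+f_n/h_0)\}'=0.$$

Integration by parts and Jensen's inequality give, respectively,

$$-\mathrm E\psi_n'(\epsilon)=\mathrm E\{\psi_n(\epsilon)\rho'(\epsilon)\}=\int s_nf_n'=\mathcal I_n,\qquad \mathrm E\psi_n(\epsilon)^2\le\int s_n^2f_n\le\mathcal I_n.$$

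Therefore

$$0\le\mathrm E\{\psi_n(\epsilon)-\rho'(\epsilon)\}^2\le\mathcal I-\mathcal I_n.$$

Gaussian smoothings of an integrable function converge to it at its Lebesgue points. Thus $f_n\to f$ and $f_n'\to f'$ almost everywhere, and Fatou's lemma gives $\liminf\mathcal I_n\ge\mathcal I$. Hence $\mathcal I_n\to\mathcal I$, and (a) follows.

(b) We have $\psi_n''=\phi_{h_0}'''*\log(1+f_n/h_0)$, where the logarithm lies between $0$ and $\|f\|_\infty/h_0$. So $\|\psi_n''\|_\infty\le Ch_0^{-4}=o(a_n^{-1/5})$.

(c) Let $\mathrm E_*$ denote expectation given all $(\mathbf x_i,u_i)$. Vectors in this step are indexed by the $m$ observations with $u_j\in J$. The initial fit is an orthogonal projection $\mathbf P$ of rank at most $2dk$, determined by the design. Thus

$$\hat{\boldsymbol\epsilon}=\boldsymbol\epsilon-\mathbf P\boldsymbol\epsilon+\boldsymbol\delta,\qquad \boldsymbol\delta=(\mathbf I_m-\mathbf P)\left(\mathbf x_j^T\mathbf g(u_j)\right)_j.$$

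On each cell, $\mathbf g$ is within $Ck^{-2}$ of a linear function. Hence $\|\boldsymbol\delta\|\le C\sqrt m\,k^{-2}\le C$.

Let $\chi$ be the characteristic function of $\epsilon$, and let $\hat\chi$ be the empirical characteristic function of the residuals. Fix $\omega\in\mathbb R$ and put $\xi_j=\exp(\mathrm i\omega\epsilon_j)-\chi(\omega)$. By Taylor's formula,

$$\left|\exp(\mathrm i\omega\hat\epsilon_j)-\{\chi(\omega)+\xi_j\}\{1-\mathrm i\omega(\mathbf P\boldsymbol\epsilon)_j\}\right|\le|\omega\delta_j|+\omega^2(\mathbf P\boldsymbol\epsilon)_j^2.$$

Summing over $j$ and using $\mathbf P=\mathbf P^T\mathbf P$, we obtain

$$m|\hat\chi(\omega)-\chi(\omega)|\le|\mathbf 1^T\boldsymbol\xi|+|\omega|\left(|\mathbf 1^T\mathbf P\boldsymbol\epsilon|+\|\mathbf P\boldsymbol\xi\|\,\|\mathbf P\boldsymbol\epsilon\|+\sqrt m\,\|\boldsymbol\delta\|\right)+\omega^2\|\mathbf P\boldsymbol\epsilon\|^2.$$

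Each of $\boldsymbol\xi$ and $\boldsymbol\epsilon$ has i.i.d. centered entries, so

$$\mathrm E_*|\mathbf 1^T\boldsymbol\xi|^2\le m,\quad \mathrm E_*|\mathbf 1^T\mathbf P\boldsymbol\epsilon|^2\le\sigma^2m,\quad \mathrm E_*\|\mathbf P\boldsymbol\xi\|^2\le2dk,\quad \mathrm E_*\|\mathbf P\boldsymbol\epsilon\|^2\le2dk\sigma^2.$$

By the Cauchy–Schwarz inequality, $\mathrm E_*|\hat\chi(\omega)-\chi(\omega)|\le C(1+\omega^2)\sqrt n/m$. Fourier inversion now gives

$$\mathrm E_*\|\hat f-f_n\|_\infty\le\frac{C\sqrt n}m\int(1+\omega^2)\exp(-h_0^2\omega^2/2)\,d\omega\le\frac{C\sqrt n}{mh_0^3}.$$

We have $m/n\to P(u\in J)>0$ in probability. Also, $\log(h_0+\cdot)$ is Lipschitz on $[0,\infty)$ with constant $1/h_0$. Therefore

$$\|\hat\rho'-\psi_n\|_\infty\le\|\phi_{h_0}'\|_1\,h_0^{-1}\|\hat f-f_n\|_\infty=O_p(n^{-1/2}h_0^{-5}).$$

This is $o_p(a_n)$, because $n^{-1/2}=(nh)^{-1/2}(h^2)^{1/4}\le a_n^{5/4}$ and $a_n^{1/4}=o(h_0^5)$. □

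**Proof of Theorem 2.1.** Put $v_i=(u_i-u_0)/h$, $w_i=K(v_i)/(nh)$, $\mathbf z_i=(1,v_i)^T\otimes\mathbf x_i$ and

$$r_i=\mathbf x_i^T\{\mathbf g(u_i)-\mathbf g(u_0)-\mathbf g'(u_0)(u_i-u_0)\}.$$

In terms of $\mathbf t=\mathbf H(\boldsymbol\theta-\boldsymbol\theta_0)$, the criterion $Q_\ell/n$ is

$$L(\mathbf t)=\sum_iw_i\,\ell(\epsilon_i+r_i-\mathbf z_i^T\mathbf t).$$

Where $w_i\ne0$, we have $\|\mathbf z_i\|\le C$ and $r_i=\frac12h^2v_i^2\mathbf x_i^T\mathbf g''(u_0)+o(h^2)$ uniformly. The substitution $u=u_0+hv$ gives

$$\mathrm E\sum_iw_i\to q(u_0),\qquad \mathrm E\sum_iw_i\mathbf z_i\mathbf z_i^T\to q(u_0)\mathbf S,\qquad h^{-2}\,\mathrm E\sum_iw_i\mathbf z_ir_i\to q(u_0)\mathbf S\boldsymbol\beta.$$

If $|p(\mathbf x_i,u_i)|\le C$ wherever $w_i\ne0$, then independence gives, for any function $\eta$,

$$\mathrm{var}\sum_iw_i\,p(\mathbf x_i,u_i)\,\eta(\epsilon_i)\le\frac C{nh}\mathrm E\eta(\epsilon)^2\le Ca_n^2\,\mathrm E\eta(\epsilon)^2.$$

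We apply this with $\eta=\rho'$, $\eta=\psi_n-\rho'$ and $\eta=\psi_n'$. For the last choice, Proposition 2.1 gives

$$\mathrm E\psi_n'(\epsilon)^2\le\{\mathrm E\psi_n'(\epsilon)\}^2+\sigma^2\|\psi_n''\|_\infty^2=o(a_n^{-1}).$$

Let $\mathbf A=\mathcal Iq(u_0)\mathbf S$, which is positive definite, and let $\mathbf W_n=\sum_iw_i\mathbf z_i\rho'(\epsilon_i)$. By Chebyshev's inequality and Proposition 2.1(a), $\mathbf W_n=O_p(a_n)$ and

$$\begin{aligned}
\sum_iw_i\mathbf z_i\psi_n(\epsilon_i)&=\mathbf W_n+o_p(a_n),\\
\sum_iw_i\mathbf z_i\mathbf z_i^T\psi_n'(\epsilon_i)&=-\mathbf A+o_p(1),\\
\sum_iw_i\mathbf z_ir_i\psi_n'(\epsilon_i)&=-h^2\mathbf A\boldsymbol\beta+o_p(h^2).
\end{aligned}\tag{A.1}$$

Now consider $\nabla L(\mathbf t)=-\sum_iw_i\mathbf z_i\,\ell'(\epsilon_i+r_i-\mathbf z_i^T\mathbf t)$. Replace each value of $\ell'$ by $\psi_n(\epsilon_i)+\psi_n'(\epsilon_i)(r_i-\mathbf z_i^T\mathbf t)$. The total error is at most

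$$C\left\{\|\ell'-\psi_n\|_\infty+\|\psi_n''\|_\infty(a_n+\|\mathbf t\|)^2\right\}\sum_iw_i.$$

By (A.1) and Proposition 2.1(b) and (c), uniformly over $\|\mathbf t\|\le a_n^{1/2}$,

$$\nabla L(\mathbf t)=\mathbf A(\mathbf T_n-\mathbf t)+o_p(1)(a_n+\|\mathbf t\|),\qquad \mathbf T_n=h^2\boldsymbol\beta-\mathbf A^{-1}\mathbf W_n=O_p(a_n).\tag{A.2}$$

We finish with the classical argument on a small ball. On the sphere $\|\mathbf t\|=a_n^{1/2}$, (A.2) gives

$$\mathbf t^T\nabla L(\mathbf t)\le-a_n\{\lambda_{\min}(\mathbf A)+o_p(1)\}$$

uniformly. With probability tending to one, the maximum of $L$ over the closed ball is therefore attained in its interior, at a local maximizer.

At any stationary point $\hat{\mathbf t}$ in the ball, (A.2) gives $\|\hat{\mathbf t}-\mathbf T_n\|\le o_p(1)(a_n+\|\hat{\mathbf t}\|)$. Hence $\hat{\mathbf t}=O_p(a_n)$. □

**Proof of Theorem 2.2.** Substituting $\hat{\mathbf t}=O_p(a_n)$ into (A.2) yields

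$$\mathbf H(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)=h^2\boldsymbol\beta-\mathbf A^{-1}\mathbf W_n+o_p(h^2)+o_p\{(nh)^{-1/2}\}.\tag{A.3}$$

The vector $\sqrt{nh}\,\mathbf W_n$ is the sum of the i.i.d. centered terms $(nh)^{-1/2}K(v_i)\mathbf z_i\rho'(\epsilon_i)$. Its covariance tends to $\mathcal Iq(u_0)\boldsymbol\Lambda$. Since $P(w_i\ne0)=O(h)$, the Lindeberg sum at any level $\gamma>0$ is at most

$$C\,\mathrm E\left[\rho'(\epsilon)^2\,1\{|\rho'(\epsilon)|>\gamma\sqrt{nh}/C\}\right]\to0.$$

Thus $\sqrt{nh}\,\mathbf W_n\xrightarrow{D}N(\mathbf 0,\mathcal Iq(u_0)\boldsymbol\Lambda)$, and the theorem follows from (A.3). □

The remaining proofs concern only the counterexamples.

**Proof of (3.1).** We first bound the initial fit $\tilde g$. Divide $[-1,1]$ into $\lceil16/h\rceil$ equal cells. By Chebyshev's inequality and a union bound, with probability $1-O\{(nh^2)^{-1}\}$ every cell contains at least $nh/C$ design points and has $\sum(1+|\epsilon_j|)\le Cnh$.

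Every $u\in[-1,1]$ has three consecutive cells within distance $h/2$, and for large $n$ the outer two are at least $h/9$ apart. Consider the local linear normal equations at $u$, with regressors $(1,(u_j-u)/h)$ and weights $K_h(u_j-u)/n$. On the event above, those two cells bound the smallest eigenvalue of the matrix away from zero. The right-hand side is bounded, because the window meets a bounded number of cells. Both bounds are uniform in $u$, so $\sup|\tilde g|\le M$ for a constant $M$.

Let $T=n^{0.26}$. Call $i$ *extreme* if $|u_i|\le h/2$ and $\epsilon_i>T$. The $t_3$ density decays like $|e|^{-4}$, so the number of extreme indices is binomial with mean of order $nhT^{-3}=n^{0.02}$. The expected number of pairs $i\ne j$ with $i$ extreme and $|\epsilon_i-\epsilon_j|\le M+3$ is

$$O(nhT^{-3}\cdot nT^{-4})=O(n^{-0.02}).$$

With probability tending to one, there is therefore an extreme index $i$ and no such pair. For this $i$, all $j\ne i$ and all $\|\mathbf H\boldsymbol\theta\|\le1$,

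$$|e_i(\boldsymbol\theta)-\tilde\epsilon_j|\ge|\epsilon_i-\epsilon_j|-|b+cu_i|-M>1>h_0.$$

Thus $\tilde f_i\{e_i(\boldsymbol\theta)\}=0$ while $K_h(u_i)>0$, and $\widetilde Q(\boldsymbol\theta)=-\infty$. □

**Proof of (3.2).** Here $h_0=h^2=(\log n)^{-2}$. Call a quantity *negligible* if it is $O_p\{n^{-1/2}(\log n)^C\}$ for some $C$.

We use the following fact twice. Let $D$ be a centered average of $n$ i.i.d. continuously differentiable random functions on an interval $U$ of length between $1$ and $\log n$. Suppose their values and derivatives have second moments bounded by a power of $\log n$. Then $\sup_U|D|$ is negligible, as follows by taking expectations in $\sup_U|D|\le\int_U(|D|+|D'|)$.

First apply this to the entries of the normal equations of the initial fit. Put

$$m_l(u)=\int_{(-1-u)/h}^{(1-u)/h}v^lK(v)\,dv.$$

The range of integration contains $[0,1]$ or $[-1,0]$, so $m_0m_2-m_1^2$ is bounded away from zero. Solving the equations gives, up to a uniformly negligible term,

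$$\tilde g(u)=u^2+h^2G_h(u),\qquad G_h=\frac{m_2^2-m_1m_3}{m_0m_2-m_1^2}.$$

The functions $G_h$ are uniformly bounded, and $G_h(u)\to\mu_2$ for $|u|<1$.

Now let $T=(\log n)^{1/3}$ and $\tau^2=1+h_0^2$. In $\tilde f_i$ and $\tilde f_i'$, replace $\tilde\epsilon_j$ by $\epsilon_j-h^2G_h(u_j)$ and restore the term $j=i$. Both changes are uniformly negligible. By the fact above, $\tilde f_i$ and $\tilde f_i'$ differ negligibly, uniformly in $i$ and $|e|\le T+3$, from

$$p(e)=\mathrm E\,\phi_\tau\{e+h^2G_h(u)\}$$

and $p'(e)$, respectively. On this range $p\ge\exp(-CT^2)=n^{-o(1)}$. Also, $\phi_\tau\{e+h^2G_h(u)\}/\phi_\tau(e)\to1$ uniformly, because $Th^2\to0$. Hence, with the same uniformity,

$$-\tau^2\frac{\tilde f_i'(e)}{\tilde f_i(e)}=e+h^2\,\frac{\mathrm E[G_h(u)\phi_\tau\{e+h^2G_h(u)\}]}{p(e)}+o_p(h^2)=e+\mu_2h^2+o_p(h^2).\tag{A.4}$$

Let $(\hat b,\hat c)$ be a stationary point with $\hat b=O_p(h^2)$ and $\hat c=O_p(h)$. Put $\hat e_i=\epsilon_i+u_i^2-\hat b-\hat cu_i$ and $w_i=K_h(u_i)/n$. With probability tending to one, $|\hat e_i-\epsilon_i|\le3$ for all $i$. So (A.4) applies at $\hat e_i$ whenever $|\epsilon_i|\le T$.

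The other indices have total weight $O_p\{\exp(-T^2/2)\}$, which is smaller than every negative power of $\log n$. Moreover, $\max_i|\hat e_i|=O_p(\log n)$ and

$$\max_i\left|\frac{\tilde f_i'(\hat e_i)}{\tilde f_i(\hat e_i)}\right|\le h_0^{-2}\max_{i,j}|\hat e_i-\tilde\epsilon_j|=O_p\{(\log n)^5\}.$$

These indices thus contribute $o_p(h^2)$, and the equation $\partial\widetilde Q/\partial b=0$ becomes

$$\sum_iw_i\left(\epsilon_i+u_i^2-\hat b-\hat cu_i+\mu_2h^2\right)=o_p(h^2).$$

The sums $\sum_iw_i\epsilon_i$ and $\sum_iw_iu_i$ have mean zero and are negligible. Finally, $\sum_iw_i=\frac12+o_p(1)$ and $\sum_iw_iu_i^2=\frac12\mu_2h^2+o_p(h^2)$. Solving for $\hat b$ gives (3.2). □
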